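# Smoothing and First Order Methods: Running Time Lower Bounds When the Source Code Is Given

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing attains an $O(\varepsilon^{-1})$ efficiency estimate by looking inside the objective function. We ask how much can be gained in general when an algorithm is handed the whole program, of size $s$, that evaluates a convex function. Our only assumption is that satisfiability of Boolean formulas cannot be decided exponentially faster than by exhaustive search; no cryptography is used. For programs that toss coins and return exact answers with high probability, we prove that no algorithm with running time nearly linear in $s$ improves the exponent of $\varepsilon$ in the classical estimates on a Euclidean ball. These are $s\varepsilon^{-2}$ for Lipschitz functions, $s\varepsilon^{-2/(1+3\nu)}$ for $\nu$-Hölder gradients, and $s\varepsilon^{-1}$ when a smoothing is supplied. The bounds hold in dimension polynomial in $1/\varepsilon$, even for estimating the optimal value. They imply that a good smoothing cannot in general be evaluated at nearly the cost of the function. In the same sense, the factor $n$ of cutting plane methods is optimal for deterministic ReLU networks at accuracy $1/(3n)$, and the factor $n\log(1/r)$ is optimal for convex feasibility with a randomized separation program.

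**Key words.** nonsmooth convex minimization, smoothing methods, first order methods, cutting planes, lower complexity bounds, fine-grained complexity

**AMS subject classifications.** 90C25, 90C60, 68Q17

## 1. Introduction.

The efficiency of a convex minimization method is usually measured by how often it evaluates the function and a subgradient. On a Euclidean ball the optimal counts are classical [14]: $\varepsilon^{-2}$ for Lipschitz functions, $\varepsilon^{-1/2}$ for smooth functions, and $n\log(1/\varepsilon)$ when the dimension $n$ is small. The lower bounds concern algorithms that see the function only through an oracle. An actual function is given by a formula or a program, which an algorithm is free to read.

Nesterov [15] showed that reading can pay: functions with an explicit "max" structure can be smoothed and then minimized in $O(1/\varepsilon)$ iterations. Our starting point is the framework of Beck and Teboulle [3], who removed this structural assumption. They showed that every Lipschitz convex function is *smoothable*, and that any fast method then needs only $O(1/\varepsilon)$ iterations. They also observed that a proximal step can be as hard as the original problem. This leaves a basic question. *Once the code of a convex function is known, can the improvement always be realized in running time?*

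We answer in the negative, assuming that exhaustive search is essentially optimal for formula satisfiability and allowing the code to toss coins. More generally, the exponents of the subgradient method, of fast gradient methods and of the smoothing scheme are all optimal *as running times*, among algorithms nearly linear in the size of the code. We prove corresponding results for cutting plane methods, one of them for deterministic networks.

Earlier hardness results for explicitly given continuous problems are of a different kind. Those in [12] concern completeness of nonconvex problems for search classes. Those in [1] give conditional bounds in terms of the number of data points in a learning problem. We know of no earlier running time lower bound that matches the product of the cost of an evaluation and the optimal number of iterations.

An oracle lower bound hides a sequence of vectors and reveals one per query. A program that stored these vectors would reveal them all. Our programs instead recompute each vector by a long calculation, and run only one such calculation per evaluation. They recover the earlier vectors from the evaluation point itself and check them quickly.

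Several ingredients come from earlier work. The check rests on Williams's proof system for batch evaluation [20], which was also used for proofs of work in [2]. Incrementally verifiable counting appears, under a cryptographic assumption, in [6]. Reductions from string guessing to convex optimization appear in the oracle model in [4]. Our hard functions are variants of those in [14, 11, 21], and their locality is the robust zero-chain property of [5]. The new steps are an unconditional circuit that locates the first error in a proposed counting table, and the use of list decoding to compile it into exact programs for convex functions.

Section 2 states the results. Section 3 builds the circuit, and section 4 turns it into convex functions. Section 5 treats the dimension-dependent bounds, and section 6 returns to the cost of smoothing.

### 1.1. Notation.

Norms are Euclidean, $B$ is the closed unit ball of $\mathbb R^n$, $\mathbf e$ is the vector of all ones, and $t_+=\max\{t,0\}$. For a vector $y$, we write $y^{[j]}$ for $y$ with all coordinates after the $j$th set to zero. An *algorithm* is a randomized word RAM that succeeds with probability at least $2/3$ on valid inputs and writes points in binary notation. Constant losses in the success probability of a decision procedure are repaired by majority vote without further mention.

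## 2. Programs for convex functions.

**Definition 2.1 (program).** *A program is a circuit over the reals whose gates are the four arithmetic operations (with $t/0=0$), the $0/1$-valued test $t>0$, rational constants, and independent fair coins. Its size $s$ is the number of inputs, outputs and gates plus the bit length of its constants. It computes a map $\mathcal O$ on a set $X$ if, at every $x\in X$, it returns exactly $\mathcal O(x)$ with probability at least $1-s^{-2}$.*

Boolean circuits are special cases. A *ReLU network* is a deterministic circuit with gates for sums, rational multiples and maxima, with size measured in the same way.

Following [3, Definition 2.1], a differentiable convex function $f_\mu$ is a *$\mu$-smooth approximation* of $f$ over $B$ with parameters $(\alpha,\beta,K)$ if two conditions hold on $B$. First, $f-\beta_1\mu\le f_\mu\le f+\beta_2\mu$ with $\beta_1+\beta_2=\beta$. Second, $\nabla f_\mu$ is $(K+\alpha/\mu)$-Lipschitz.

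We consider $\min_{x\in B}f(x)$, where $f:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz. Each of the following classes comes with an exponent $a$.

- **(L)** The program computes $f(x)$ and a subgradient on $B$. Here $a=2$.
- **(H$_\nu$)** In addition, $\|\nabla f(x)-\nabla f(x')\|\le\|x-x'\|^\nu$ for a fixed rational $\nu\in(0,1]$. Here $a=2/(1+3\nu)$.
- **(S)** For $x\in B$ and $\mu>0$, the program computes $f_\mu(x)$ and $\nabla f_\mu(x)$, where $f_\mu$ is a $\mu$-smooth approximation with parameters $(1,1,0)$. Here $a=1$.

Up to logarithmic factors, $O(s\varepsilon^{-a})$ arithmetic operations suffice to find an $\varepsilon$-minimizer; see [14], [16] and [3, Theorem 3.1], respectively. To *$\varepsilon$-solve* an instance will mean either to find an $\varepsilon$-minimizer or to estimate the optimal value within $\varepsilon$. Our lower bounds hold for each task separately.

**Hypothesis F.** *There is no $\gamma>0$ for which an algorithm decides satisfiability of Boolean formulas with $N$ variables and size $M$ in time $2^{(1-\gamma)N}M^{O(1)}$.*

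This follows from the randomized form of the hypothesis of [7] on CNF formulas of unbounded width. That hypothesis remains open after the refutations of the fixed-width exponential time hypotheses announced in 2026; see [13, section 1.2].

**Theorem 2.1.** *Assume Hypothesis F, and fix one of the classes* (L), (H$_\nu$), (S). *For all $\delta>0$ and $C\ge1$ there is $\gamma>0$ such that no algorithm, given the program and $\varepsilon\in(0,1)$, $\varepsilon$-solves every instance of the class in time*
$$O\big(s^{1+\gamma}\varepsilon^{-a+\delta}+(n/\varepsilon)^C\big).$$

Cutting plane methods use $O(n\log(n/\varepsilon))$ evaluations and a polynomial amount of other work [18]. The factor $n$ is needed even without coins.

**Theorem 2.2.** *Assume Hypothesis F. For all $\delta>0$ and $C\ge1$ there is $\gamma>0$ such that no algorithm, given a ReLU network of size $s$ promised to compute a convex 1-Lipschitz function on $\mathbb R^n$, $\varepsilon$-solves it over $B$ for $\varepsilon=1/(3n)$ in time $O(s^{1+\gamma}n^{1-\delta}+n^C)$.*

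Finally, let $X\subseteq B$ be a closed convex set containing a ball of known radius $r$. A *separation program* computes a map on $B$ that either reports $x\in X$ or returns $g$ with $\langle g,x-z\rangle>0$ for all $z\in X$. A point of $X$ can be found with $O(r^{-2})$ runs by the relaxation method [17], or with $O(n\log(2n/r))$ runs by cutting planes. Put $\Lambda=n\log(2/r)$.

**Theorem 2.3.** *Assume Hypothesis F. For all $\delta>0$ and $C\ge1$ there is $\gamma>0$ such that no algorithm, given $r$ and a separation program of size $s$, finds a point of $X$ in time $O(s^{1+\gamma}\Lambda^{1-\delta}+\Lambda^C)$. For any prescribed rational $\tau\in[0,1]$, the hard instances can be taken with $n=\Lambda^{\tau+o(1)}$. For $\tau=1$ they have $r=\Theta(n^{-1/2})$.*

The last assertion shows that the exponent in $r^{-2}$ is optimal too. In all proofs we may assume that $\delta<1/2$ and $\gamma<1$.

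## 3. A string that is easy to compare and hard to find.

**Definition 3.1 (comparator).** *A comparator for $w\in\{0,1\}^L$ is a Boolean circuit with coins that, for every $u\in\{0,1\}^L$, returns with probability at least $2/3$ the least $i$ with $u_i\ne w_i$, or $L+1$ if $u=w$.*

A comparator of size $\sigma\ge L$ reveals $w$ in $L$ calls, one per bit. Its error can be reduced to any fixed inverse power of $\sigma$ by taking the bitwise majority of $O(\log\sigma)$ copies. The next result says that inspecting the circuit does not save a power of $L$, even if only the last bit is wanted.

**Theorem 3.1.** *Assume Hypothesis F. For all $\delta>0$ and $C\ge1$ there is $\gamma>0$ such that no algorithm, given a comparator of size $\sigma$ for $w\in\{0,1\}^L$, finds $w_L$ in time $O(\sigma^{1+\gamma}L^{1-\delta}+L^C)$.*

*Proof.* Let $\Phi$ be a formula over $\wedge,\neg$ with $N$ variables and size $M\ge N$, where $N$ is large. Put
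$$k=\lceil4/\delta\rceil,\qquad \kappa=\frac1{2k(C+c_0)},\qquad h=\lfloor\kappa N\rfloor,\qquad D=M2^h,$$
where $c_0\ge1$ is the absolute constant in (3.2) below. If $M>2^h$, exhaustive search takes time $M^{O(1)}$, so assume $M\le2^h$. Since $\kappa\le1/16$, we have $(kD)^2\le2^N/3$. Find a prime $p\in(2^N,2^{N+1})$ by random sampling.

*The string.* Replace $\neg t$ by $1-t$ and $t\wedge t'$ by $tt'$. This gives a polynomial $\widehat\Phi$ over $\mathbb F_p$ of degree at most $M$ that agrees with $\Phi$ on Boolean inputs. By interpolation, find a polynomial map $\psi:\mathbb F_p\to\mathbb F_p^h$ of degree less than $2^h$ that sends each integer in $[0,2^h)$ to its binary expansion. Define
$$Q(z_1,\dots,z_k)=\sum_{\xi\in\{0,1\}^{N-kh}}\widehat\Phi\big(\psi(z_1),\dots,\psi(z_k),\xi\big).\tag{3.1}$$
The degree of $Q$ in each variable is less than $D$. A Boolean circuit of size $2^{N-kh}M^{O(1)}$ evaluates $Q$ at any given point. Since $p>2^N$, the sum of $Q$ over $\{0,\dots,2^h-1\}^k$ determines the number of satisfying assignments.

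Let $w$ be the table of the values of $Q$ on $\{0,\dots,D-1\}^k$, in lexicographic order and with $N+1$ bits per entry, followed by one bit stating whether $\Phi$ is satisfiable. Then
$$L=D^k(N+1)+1\le2^{kh}M^{O(1)},$$
and the last bit can be computed from the table in time polynomial in $L$.

*The comparator.* For $\pi\in\{0,\dots,D-1\}^j$, the *cell* of $\pi$ is the contiguous part of the table indexed by points that begin with $\pi$. We test a cell of the input $u$ as follows. Reject if some entry does not represent a field element. Otherwise, let $R$ be the polynomial in $k-j$ variables, of individual degrees less than $D$, that interpolates the entries. Draw $\zeta$ uniformly from $\{0,\dots,2^N-1\}^{k-j}$, and accept if $R(\zeta)=Q(\pi,\zeta)$.

A correct cell is always accepted, by uniqueness of the interpolant. For an incorrect cell, $R-Q(\pi,\cdot)$ is a nonzero polynomial of degree at most $kD$. It vanishes at $\zeta$ with probability at most $kD/2^N$, by the Schwartz–Zippel lemma.

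Test the $D$ cells with $j=1$. If all are accepted, compute the last bit from the table of $u$ and compare it with $u_L$. Otherwise move to the first rejected cell, test its $D$ subcells, and continue in the same way. After $k$ rounds a single entry remains. Evaluate $Q$ there and locate its first wrong bit.

If no test errs, the answer is correct. The error-free execution is determined by $u$ and contains at most $kD$ tests. Hence the error probability is at most $(kD)^2/2^N\le1/3$.

The circuit contains $kD+1$ copies of the circuit for $Q$. Selecting cells and interpolating take a number of gates polynomial in $L$. Thus, for an absolute constant $c_0$,
$$\sigma\le2^{N-kh+h}M^{O(1)}+O(L^{c_0})\le2^{N-(k-1)h}M^{O(1)},\tag{3.2}$$
where we used $(c_0+1)kh\le N/2$. The circuit can be written down within the same bound.

*The running time.* Suppose that the excluded algorithm exists for $\gamma=\kappa$. Since $\delta k\ge4$, it decides $\Phi$ in time
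$$\big(2^{\kappa N}\,2^{N-(k-1)h}\,2^{(1-\delta)kh}+2^{Ckh}\big)M^{O(1)}\le\big(2^{N+\kappa N-3h}+2^{N/2}\big)M^{O(1)}.$$
This is $2^{(1-2\kappa)N}M^{O(1)}$, contrary to Hypothesis F. ∎

## 4. From comparators to convex functions.

Fix a comparator of size $\sigma$ for $w\in\{0,1\}^L$, and put $b=w_L$. Let $T$ be the largest power of 4 with $T^8\le L$, and set
$$c=T^{-1/2},\qquad\theta=\frac c{16T}.$$

### 4.1. Reading strings from points.

We encode strings by unit vectors so that every string correlated with a given point can be recovered from that point.

**Lemma 4.1.** *There are $d\le L^{O(1)}$ and a map $E$ from $\{0,1\}^L$ to the unit sphere of $\mathbb R^d$ with the following property. Given $z\in\mathbb R^d$ with $\|z\|\le1$, one can list at most $32\theta^{-4}$ strings that include every $u$ with $|\langle E(u),z\rangle|\ge\theta$. Both $E$ and the list are computed by deterministic programs that can be constructed in time $L^{O(1)}$.*

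*Proof.* See Appendix A. ∎

Split $w$ into $T$ consecutive blocks of length at most $\lceil L/T\rceil$. Let $w^{(i)}$ consist of the first $i$ blocks, padded with zeros to length $L$. Put $n=Td$. Let $v_i\in\mathbb R^n$ contain $E(w^{(i)})$ in its $i$th group of $d$ coordinates and zeros elsewhere. The matrix $V=(v_1,\dots,v_T)$ has orthonormal columns.

### 4.2. Compiling a chain.

**Definition 4.1 (chain).** *A chain is a pair of differentiable functions $G_0,G_1:\mathbb R^T\to\mathbb R$, computed with their gradients by deterministic programs constructible in time $T^{O(1)}$, such that for $b\in\{0,1\}$ and $0\le j<T$,*
$$G_b(y)=G_0(y^{[j+1]})\quad\text{whenever }|y_i|<\theta\text{ for all }i>j.\tag{4.1}$$

The condition on $y$ defines an open set. Therefore on that set we also have
$$\nabla G_b(y)=\big(\nabla G_0(y^{[j+1]})\big)^{[j+1]}.\tag{4.2}$$

**Lemma 4.2.** *Let $(G_0,G_1)$ be a chain and $f(x)=G_b(V^\top x)$. From the comparator alone one can construct a program that computes $(f,\nabla f)$ on $B$ and has size*
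$$s=O\big((L/T)\,\sigma\log\sigma\big)+L^{O(1)}.\tag{4.3}$$
*The construction takes time at most this bound times $\log^{O(1)}\sigma$.*

*Proof.* Let $x\in B$ and $y=V^\top x$. The program does not know $y$ in advance. It performs three steps.

1. For each $i$, apply Lemma 4.1 to the $i$th group of coordinates of $x$, and submit every listed string to the comparator. Call $i$ *certified* if one of these strings agrees with $w$ on the first $i$ blocks. Let $j$ be the largest certified index, or $0$ if there is none.
2. If $j<T$, find block $j+1$ bit by bit. To find a bit, submit the known prefix padded with zeros; the answer shows whether the next bit is zero.
3. If $j<T$, compute $v_i$ and $y_i$ for $i\le j+1$, and return the value (4.1) and $V$ times the vector (4.2). If $j=T$, all of $w$, $V$ and $b$ are known, and $f$ and $\nabla f$ are evaluated directly.

Suppose that all comparator calls are correct. If $|y_i|\ge\theta$, then $w^{(i)}$ is listed and $i$ is certified. Hence $|y_i|<\theta$ for all $i>j$, so (4.1) and (4.2) apply. After step 2 the first $j+1$ blocks are known. They determine $v_1,\dots,v_{j+1}$, the only columns needed. The output is therefore exactly $(f(x),\nabla f(x))$.

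Step 1 makes $O(T\theta^{-4})=O(T^7)=O(L/T)$ calls, and step 2 makes at most $\lceil L/T\rceil$. Everything else, including the selections that depend on $j$, takes $L^{O(1)}$ gates. Amplify each call with $O(\log\sigma)$ copies. Since $s\le\sigma^{O(1)}$, a union bound along the error-free execution makes the total error at most $s^{-2}$. ∎

The lemma remains valid, with the same proof, if the chain depends on a further real input $\mu$.

### 4.3. Examples.

We say that a pair $(G_0,G_1)$ has *gap* $\Delta$ if $G_0\le0$ at some point of the unit ball, and
$$G_b(y)\ge\Delta\quad\text{whenever }b=1\text{ or }|y_T|<\theta.\tag{4.4}$$

*Example 4.1 (Moreau envelope of a staggered maximum).* Put $\ell_0=bc/2$ and $\ell_i=c+y_i-4i\theta$ for $1\le i\le T$. Define
$$G_b(y)=\max\Big\{\sum_{i=0}^T\lambda_i\ell_i-\frac\theta2\|\lambda\|^2:\ \lambda\ge0,\ \sum_{i=0}^T\lambda_i=1\Big\}.$$
The maximizer is the projection of $\ell/\theta$ onto the simplex, which can be computed by sorting. It has the form $\lambda_i=(\ell_i-t)_+/\theta$ for some $t$. As $\lambda_i\le1$, it vanishes at every index with $\ell_i\le\max_m\ell_m-\theta$. The function $G_b$ is convex, and its gradient $(\lambda_1,\dots,\lambda_T)$ has norm at most 1 and is $\theta^{-1}$-Lipschitz.

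Suppose that $|y_i|<\theta$ for all $i>j$. Then
$$\ell_{j+1}>c-\theta-4(j+1)\theta\ge\tfrac{11}{16}c\ge\ell_0+\theta,\qquad \ell_i<\ell_{j+1}-2\theta\quad(i\ge j+2).$$
So $\lambda$ is supported on $\{1,\dots,j+1\}$. The same is true at $y^{[j+1]}$ with $b=0$, which proves (4.1).

Next, $\max_i\ell_i-\theta/2\le G_b\le\max_i\ell_i$. Hence $G_0(-c\mathbf e)\le0$. If $b=1$ or $|y_T|<\theta$, then $\max_i\ell_i\ge c/2$. The pair thus has gap $c/4$.

For $\nu\in[0,1]$ we have
$$\|\nabla G_b(y)-\nabla G_b(y')\|\le\min\{2,\|y-y'\|/\theta\}\le2\theta^{-\nu}\|y-y'\|^\nu.$$
Multiply both functions by a power of two in $[\theta^\nu/4,\theta^\nu/2]$. The result is a chain of 1-Lipschitz convex functions with Hölder constant at most 1 and gap $\Delta=\Theta(T^{-(1+3\nu)/2})$. We use $\nu=0$ for class (L).

*Example 4.2 (one-sided $l_1$ fitting).* Put $y_0=c$, $y_{T+1}=0$ and $\rho_i=y_{i-1}-y_i-2\theta$ for $1\le i\le T+1$. The linear part of $y\mapsto\rho$ has norm at most 2. Hence
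$$G_b(y)=\frac c4\Big(\sum_{i=1}^T(\rho_i)_++b\,(\rho_{T+1})_+\Big)$$
is convex and 1-Lipschitz, and $G_0(c\mathbf e)=0$. If $b=1$ or $|y_T|<\theta$, telescoping shows that the expression in parentheses is at least $c-2(T+1)\theta\ge3c/4$. So the pair has gap $\Delta=1/(8T)$.

Define $G_{b,\mu}$ by replacing each $t_+$ with the one-sided Huber function
$$H(t)=\max_{0\le u\le1}\{ut-c\mu u^2/2\}.$$
We have $t_+-c\mu/2\le H(t)\le t_+$, and $H'$ is $(c\mu)^{-1}$-Lipschitz. Therefore $G_b-\mu/4\le G_{b,\mu}\le G_b$, and $\nabla G_{b,\mu}$ is $\mu^{-1}$-Lipschitz. Thus $G_{b,\mu}$ is a $\mu$-smooth approximation with parameters $(1,1,0)$.

If $|y_i|<\theta$ for all $i>j$, then $\rho_i<0$ for all $i\ge j+2$, and $H$ vanishes at negative arguments. So $(G_{0,\mu},G_{1,\mu})$ is a chain for every $\mu>0$.

### 4.4. Proof of Theorem 2.1.

Take Example 4.1 for (L) and (H$_\nu$), and Example 4.2 for (S). Let $f(x)=G_b(V^\top x)$. Composition with $V^\top$ preserves convexity and all the constants above, so Lemma 4.2 produces a valid instance of the class. Put $\varepsilon=\Delta/3$. In every case $\varepsilon^{-a}=O(T)$ and $\varepsilon\le T^{-1/2}$.

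The optimal value over $B$ is at most $0$ if $b=0$, and at least $\Delta$ if $b=1$. An estimate within $\varepsilon$ therefore determines $b$.

Suppose instead that we obtain an $\varepsilon$-minimizer $x$. Run step 1 of Lemma 4.2 on it. If $T$ is certified, we know $w$ and output its last bit; otherwise we output 1. This is correct, because for $b=0$ we have $f(x)<\Delta$, so $|\langle v_T,x\rangle|\ge\theta$ by (4.4) and $T$ is certified.

Now suppose that the excluded algorithm exists. We have $\varepsilon^{-a+\delta}=O(T^{1-\delta/2})$, $T\ge L^{1/8}/4$ and $L\le\sigma$. By (4.3), constructing the program, running the algorithm and extracting $b$ take total time
$$O\big(\sigma^{1+2\gamma}L^{1+\gamma}T^{-\delta/2}+L^{C'}\big)=O\big(\sigma^{1+3\gamma}L^{1-\delta/16}+L^{C'}\big),$$
where $C'$ depends only on $C$ and the class. For small enough $\gamma$ this contradicts Theorem 3.1. ∎

*Remark 4.1.* The function $f$ belongs to its class whether or not $\Phi$ is satisfiable. The hardness therefore does not come from any difficulty in recognizing convexity or smoothness. Lemma 4.2 itself makes no use of convexity.

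## 5. Bounds that depend on the dimension.

### 5.1. Proof of Theorem 2.2.

Let $\Phi$ have $N$ variables and size $M\ge N$. Put $\kappa=1/(2C)$, $h=\lfloor\kappa N\rfloor$ and $n=2^h$. Divide the assignments into $n$ groups according to their first $h$ variables. Given $I\subseteq\{1,\dots,n\}$, let $\chi_j=1$ if $j\in I$ and group $j$ contains a satisfying assignment, and let $\chi_j=0$ otherwise. By exhaustive search, a Boolean circuit $\mathcal C$ of size $O(2^{N-h}M)$ maps the $j$th unit vector $e_j$ to $\chi_j$.

*The network.* Compute $y_j=x_j-\langle\mathbf e,x\rangle/n$, the two largest entries $y_{(1)}\ge y_{(2)}$, and $g=y_{(1)}-y_{(2)}$. This takes $O(n)$ gates. If $g>0$, the vector with entries $(y_j-y_{(2)})_+$ equals $ge_{j^*}$, where $j^*$ is the maximizing index. If $g=0$, it is zero.

Feed this vector into $\mathcal C$, replacing $\wedge,\vee,\neg$ by $\min$, $\max$ and $t\mapsto g-t$, and the constant 1 by $g$. Every wire then carries $g$ times its Boolean value. The output is $g\chi_{j^*}$, or zero if $g=0$. Let $f(x)$ be $y_{(1)}$ minus this output. The network has size $s=O(2^{N-h}M)$.

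If at most one $\chi_j$ equals 1, then
$$f(x)=\max\{y_j:\chi_j=0\}.\tag{5.1}$$
Indeed, if $g=0$, two indices attain the maximum and one of them has $\chi_j=0$. If $g>0$, the network returns $y_{(1)}$ when $\chi_{j^*}=0$, and $y_{(2)}$ otherwise.

The function (5.1) is convex and 1-Lipschitz. If all $\chi_j$ vanish, its minimum over $B$ is $0$, since $\sum_jy_j=0$. If $\chi_i=1$, then $f(e_i)=-1/n$. An estimate within $1/(3n)$ distinguishes the two cases. In the second case a $1/(3n)$-minimizer has $f(x)<0$, so its largest coordinate is the $i$th, and we can search that group directly.

*The choice of $I$.* We isolate a group in the manner of [19]. For each $t=0,\dots,h$, include each index in $I$ independently with probability $2^{-t}$. If $m\ge1$ groups contain satisfying assignments and $2^{t-1}<m\le2^t$, exactly one of them is retained with probability
$$m2^{-t}(1-2^{-t})^{m-1}\ge1/6.$$
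Take a sufficiently large constant number of samples for each $t$. Run the supposed algorithm $O(\log N)$ times on each network, stopping it at its time bound. Declare $\Phi$ satisfiable if, for some network, most runs indicate the second case.

If $\Phi$ is unsatisfiable, all networks are valid inputs and false alarms are unlikely. If it is satisfiable, then with probability at least $0.9$ some network has exactly one $\chi_i=1$. The total time is
$$\big(2^{N+\gamma N-\delta h}+2^{N/2}\big)M^{O(1)}.$$
For $\gamma=\delta\kappa/2$ this contradicts Hypothesis F. ∎

### 5.2. Proof of Theorem 2.3.

Take a comparator of size $\sigma$ for $w\in\{0,1\}^L$. Put $n=\lceil L^\tau\rceil$ and $J=\lceil L/n\rceil$. Pad $w$ with zeros and index it as $w_{t,i}$, with $1\le t\le J$ and $1\le i\le n$, in lexicographic order.

Let $I_{0,i}=[0,1]$. Let $I_{t,i}$ be the closed left third of $I_{t-1,i}$ if $w_{t,i}=0$, and the closed right third otherwise. Set $X_0=\prod_iI_{J,i}$.

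Given $x\in\mathbb R^n$, form a string $u$ by the same recursion, choosing the right third exactly when $x_i$ exceeds the midpoint of the current interval. Every $x\in X_0$ yields $u=w$.

To separate, make one amplified comparator call on $u$. If $u=w$, the box $X_0$ is known and we test its inequalities directly. Otherwise, let $(t,i)$ be the first difference. The interval used to choose $u_{t,i}$ was the true $I_{t-1,i}$, and its midpoint separates $x_i$ from $I_{t,i}$. So $e_i$ is a separating vector if $u_{t,i}=1$, and $-e_i$ is one if $u_{t,i}=0$. This gives a separation program of size $O(\sigma\log\sigma)+L^{O(1)}$.

The set $X=X_0/\lceil\sqrt n\,\rceil$ lies in $B$ and contains a ball of radius $r=3^{-J}/(2\lceil\sqrt n\,\rceil)$. Hence $\Lambda=\Omega(L)$ and $\Lambda=O(L\log L)$. The assertions on $n$ and $r$ follow, since $J=1$ when $\tau=1$.

Any point of $X$ reveals $w$, and its first $O(J+\log n)$ bits per coordinate suffice for this. The excluded algorithm would therefore find $w$ in time $O(\sigma^{1+2\gamma}L^{1-\delta/2}+L^{C'})$, with $C'$ depending only on $C$. For small $\gamma$ this contradicts Theorem 3.1. ∎

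## 6. Can smoothing be cheap?

The gradient of a function can be computed at a constant multiple of the cost of its value [9]. One might hope for a similar principle for smoothing, since every 1-Lipschitz convex function has a smooth approximation with parameters $(1,1/2,0)$ by [3, Corollary 4.1]. The next result excludes this for the programs of Definition 2.1, whichever smoothing is chosen.

**Corollary 6.1.** *Assume Hypothesis F. For every $\delta>0$ there is $\gamma>0$ such that no algorithm does the following. Given an instance of class* (L) *of size $s$, a number $\mu\in(0,1)$ and a point $x\in B$, written with $O(\log(s/\mu))$ bits per entry, it returns a vector within distance $\mu$ of $\nabla f_\mu(x)$ in time*
$$O(s^{1+\gamma}\mu^{-1+\delta}).$$
*Here $f_\mu$ may be any $\mu$-smooth approximation of $f$ over $B$ that is determined by the program and $\mu$ and has parameters $\alpha,\beta,K\le s^\gamma$.*

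*Proof.* We use the following consequence of [8, Theorem 2.2]. For a convex function with $\mathcal L$-Lipschitz gradient on $B$, and gradients known within distance $\eta$, the fast gradient method has error $O(\mathcal L/k^2+\eta)$ after $k$ steps.

Suppose that the algorithm exists. Repeat each call logarithmically many times, and select an answer lying within $2\mu$ of more than half of the answers. With high probability, all selected answers have error at most $3\mu$. Given these answers, the updates of the method are nonexpansive, so rounding errors accumulate only additively. Logarithmic precision thus keeps $\eta=O(\mu)$.

Choose $\mu$ to be a power of two of order $\varepsilon s^{-\gamma}$, with a sufficiently small constant. Then $\mathcal L\le2s^\gamma/\mu$, and the smoothing error is at most $s^\gamma\mu$. Hence $k=O(s^\gamma/\varepsilon)$ steps give an $\varepsilon$-minimizer of $f$. Since $n\le s$, the total time is $O(s^{1+4\gamma}\varepsilon^{-2+\delta/2})$. For small $\gamma$ this contradicts Theorem 2.1. ∎

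The estimate of [3, Theorem 3.1] has a term of order $\varepsilon^{-1}$ from the smoothed part and a term of order $\varepsilon^{-1/2}$ from the smooth part. Under Hypothesis F, classes (S) and (H$_1$) show that neither exponent can be improved by reading the code. Class (L) shows that the gain over the subgradient method requires structure that makes the smoothing cheap to compute.

Three limitations should be noted. The hard instances are specially constructed, and the results say nothing about a particular structured family such as sparse least squares. In Theorem 2.1 the dimension is a large power of $1/\varepsilon$. Finally, Theorems 2.1 and 2.3 use coins. A deterministic version of the comparator in section 3 would let a nondeterministic machine refute formulas exponentially faster than exhaustive search, simply by guessing $w$. No such refutations are known; see [20, section 3.2]. We leave open whether Hypothesis F alone implies these two theorems for deterministic programs.

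## Appendix A. Proof of Lemma 4.1.

We use the theorem of Guruswami and Sudan [10]. Given a set $P\subseteq\mathbb F_q^2$ and a number $t>\sqrt{L|P|}$, all polynomials of degree at most $L$ whose graphs contain at least $t$ points of $P$ can be listed deterministically in time polynomial in $q$ and $L$. Points of $P$ may share a first coordinate.

Put $A=4\theta^{-2}$, and let $q$ be a power of 4 with $2A^3L\le q<8A^3L$. Set $d=q^2$ and index coordinates by $\mathbb F_q^2$. Identify $u\in\{0,1\}^L$ with the polynomial $\sum_iu_iZ^{i-1}$. Let $E(u)$ be $q^{-1/2}$ times the indicator of its graph. This is a unit vector with rational entries.

For $\|z\|\le1$, let $P$ be the set of coordinates at which $z$ has absolute value at least $\theta/(2\sqrt q)$. Then $|P|\le Aq$.

Suppose that $|\langle E(u),z\rangle|\ge\theta$, and that the graph of $u$ has $t$ points in $P$. The points outside $P$ contribute at most $\theta/2$ to the inner product in absolute value. Those inside contribute at most $\sqrt{t/q}$, by the Cauchy–Schwarz inequality. Hence $t\ge q/A$. Since
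$$(q/A)^2\ge2ALq>L|P|,$$
the cited algorithm finds all polynomials with this much agreement. We keep those of degree less than $L$ with coefficients in $\{0,1\}$.

Two distinct such graphs share fewer than $L$ points. If there were $2A^2$ of them, each with at least $q/A$ points in $P$, they would cover more than
$$2A^2\cdot\frac qA-2A^4L\ge Aq$$
points of $P$, which is impossible. The list therefore has fewer than $2A^2=32\theta^{-4}$ members.

The indicator of $P$ is obtained with $O(d)$ tests. The remaining computations are deterministic and take time $L^{O(1)}$, so they can be converted into Boolean circuits in time $L^{O(1)}$. ∎
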